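\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\quad Theorem}[section]
\newtheorem{definition}[theorem]{\quad Definition}
\newtheorem{lemma}[theorem]{\quad Lemma}
\newtheorem{example}[theorem]{\quad Example}
\newtheorem{remark}[theorem]{\quad Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\date{}

\begin{document}

\centerline{\Large\bf Conservation Laws Without Memory and a Local}

\centerline{}

\centerline{\Large\bf Liouville--Arnold Theorem for Fractional Extremals}

\centerline{}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study bounded Pontryagin extremals, defined on the whole time axis, of
autonomous rotation-invariant problems with a Caputo derivative of order
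$0<\alpha<1$. For a central potential $V$ and a circular extremal of radius
$R_0$, put $\sigma=R_0V''(R_0)/V'(R_0)$. For nonresonant $\sigma$ in an explicit
interval, the extremals that stay near the circles are exactly the trajectories
of an integrable ordinary differential equation. They are planar and
quasi-periodic. They are classified by an energy and an angular momentum that
depend only on the present values of the state and the adjoint variable. This
covers nearly circular Kepler motion for every $\alpha$. The upper end of the
interval is sharp: for $\alpha<1/2$ and nonresonant
$\sigma>4^\alpha/(2-4^\alpha)$, every continuous isotropic conservation law of
this kind is constant near the circles. For general rotation-invariant
Hamiltonians in the plane and $\alpha$ close to $1$, we prove integrability near
each regular Liouville torus with noninteger rotation number.
\end{abstract}

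\section{Introduction}

Much of the value of Noether's theorem lies in what can be done with the
conservation laws once they are found. For a particle in a central field, energy
and angular momentum are functions of the present position and momentum. They
confine the motion to a plane and, by the Liouville--Arnold theorem
\cite{Arnold}, a regular bounded motion to a torus on which it is
quasi-periodic.

Frederico and Torres \cite{FT} proposed a Noether theorem for optimal control
problems with Caputo derivatives. Their quantities also depend only on present
values. For an autonomous problem with Hamiltonian $\Ham$ they obtain
\begin{equation}\label{eq:FT}
\Ham-(1-\alpha)\,p\cdot{}^C_aD_t^\alpha q .
\end{equation}
Conservation is understood there through a fractional operator equation, which
does not make \eqref{eq:FT} constant. Objections to theorems of this type and to
their proofs are raised in \cite{FM,CS}. Quantities that really are constant
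were found in \cite{AKPS,BCG}, in \cite{CSire} for the fractional Laplacian, and
in \cite{BS} for convolution equations. They involve integrals over the
trajectory or infinite series of derivatives. Moreover, the fractional
Hamiltonian system couples a left derivative with a right one, so it has no
evident initial value problem. Two questions thus remain. Are there true
constants of motion $C(q,p)$ without memory? Do they integrate the system?

The classifications of bounded solutions known to us concern scalar equations.
Two equations with the half-Laplacian were solved in \cite{AT,Toland}; see
\cite{CCM} for the general scalar question and \cite{Del} for recent work on
Delaunay-type solutions. For systems, the closest results are the nonlocal
center manifolds of Faye and Scheel \cite{FS}, whose Hamiltonian structure was
found by Bakker and Scheel \cite{BS}. That reduction needs exponentially
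decaying kernels, which excludes fractional derivatives.

Here we answer both questions locally, for rotation-invariant problems. We work
with bounded extremals on the whole time axis, where time translation is an
exact symmetry. Consider the Lagrangian $\frac12|u|^2-V(|q|)$ in $\R^n$,
$n\ge2$, where $u$ is the Caputo derivative of $q$. Fix a radius $R_0$ with
$V'(R_0)>0$, and put
\begin{equation}\label{eq:sigma}
\sigma=\frac{R_0V''(R_0)}{V'(R_0)},\quad
\sigma_-=\begin{cases}-\infty,&\alpha\le\frac12,\\
-\frac{2\alpha+1}{2\alpha-1},&\alpha>\frac12,\end{cases}\quad
\sigma_+=\begin{cases}\frac{4^\alpha}{2-4^\alpha},&\alpha<\frac12,\\
+\infty,&\alpha\ge\frac12.\end{cases}
\end{equation}
Apart from countably many resonant values of $\sigma$, the following holds near
the circular extremals of radius $R_0$, for every $0<\alpha<1$. If
$\sigma_-<\sigma<\sigma_+$, both answers are positive and the initial value
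problem is well posed. If $\sigma>\sigma_+$, uniqueness fails and the continuous
isotropic conservation laws $C(q,p)$ are constant. For $\alpha$ close to $1$ we
also treat general planar Hamiltonians, near regular tori with noninteger
rotation number. Resonant values of $\sigma$, the value $\sigma_+$, and the
range $\sigma\le\sigma_-$ are not treated.

Quasi-periodic extremals are constructed by standard bifurcation arguments. The
main point is to prove that there are no others, although the memory decays only
like a power. We do this with an exact linear equation for the distance from an
arbitrary extremal to the quasi-periodic family.

\section{Fractional Derivatives}

Throughout, $0<\alpha<1$ and $\beta=1-\alpha$, and smooth means $C^\infty$. Let
$\mathcal W$ be the space of smooth functions on $\R$ that are integrable
together with all their derivatives.

\begin{definition}[Fractional derivatives on the time axis]
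For $f\in\mathcal W$,
\[
D_\pm^\alpha f(t)=\frac{\pm1}{\Gamma(1-\alpha)}\int_0^\infty\frac{f'(t\mp s)}{s^{\alpha}}\,ds
=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{f(t)-f(t\mp s)}{s^{1+\alpha}}\,ds .
\]
These operators map $\mathcal W$ into itself and have the Fourier multipliers
$(\pm i\xi)^\alpha$. On the dual of $\mathcal W$, which contains the bounded
functions, they are defined by
$\langle D^\alpha_\pm f,\phi\rangle=\langle f,D^\alpha_\mp\phi\rangle$.
\end{definition}

\begin{remark}
$D_+^\alpha$ is the left Caputo derivative with lower terminal $-\infty$, and
$D_-^\alpha$ is the right Riemann--Liouville derivative with upper terminal
$+\infty$. Their product is the fractional Laplacian, with multiplier
$|\xi|^{2\alpha}$.
\end{remark}

We shall split a fractional resolvent into a classical resolvent and an average
of exponential kernels. Such splittings are familiar from the spectral theory of
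L\'evy processes \cite{Kw}; a related one is used in \cite{Del}.

\begin{lemma}\label{lem:St}
For $0<\kappa<2$ and $z\in\C\setminus(-\infty,0]$,
\[
\Phi_\kappa(z):=\frac{\kappa}{z^\kappa-1}-\frac1{z-1}
=\frac{\kappa\sin\pi\kappa}{\pi}\int_0^\infty
\frac{ds}{(z+s)(s^\kappa+s^{-\kappa}-2\cos\pi\kappa)} .
\]
\end{lemma}

\begin{proof}
In the cut plane $z^\kappa=1$ only at $z=1$. This singularity is removable, with
$\Phi_\kappa(1)=(1-\kappa)/2$. The function is bounded near $0$ and decays like
a power at infinity. Also
$\im\Phi_\kappa(-s+i0)=-\kappa\sin\pi\kappa/(s^\kappa+s^{-\kappa}-2\cos\pi\kappa)$.
Apply Cauchy's formula on a keyhole contour.
\end{proof}

Since $\Phi_\alpha(0+)=\beta$, there is a probability measure $\nu$ on
$(0,\infty)$ with
\begin{equation}\label{eq:split}
\frac{\alpha}{z^\alpha-1}=\frac1{z-1}+\beta\int\frac{s}{z+s}\,d\nu(s).
\end{equation}
For real $\lambda\neq0$ and bounded continuous $f$, put
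\[
P_\lambda f(t)=\int_0^\infty e^{-s}f(t-s/\lambda)\,ds .
\]
This is the only bounded solution $h$ of $h+\lambda^{-1}\dot h=f$. Hence
\begin{equation}\label{eq:P}
\|P_\lambda f\|_\infty\le\|f\|_\infty,\qquad
|P_\lambda f(t)-P_\lambda f(s)|\le2\|f\|_\infty\min\{1,|\lambda(t-s)|\}.
\end{equation}
Let $\tilde\nu$ be the symmetric probability measure whose image under
$\lambda\mapsto\lambda^2$ is $\nu$. Define
$K=\int P_\lambda\,d\tilde\nu(\lambda)$ and $K_\pm=\int P_{\pm s}\,d\nu(s)$.

\begin{lemma}\label{lem:split}
Let $q$ and $f$ be bounded and continuous.
\begin{itemize}
\item[(a)] If $D_-^\alpha D_+^\alpha q=q+\alpha f$, then $y=q-\beta Kf$
satisfies $\ddot y+y=-f$.
\item[(b)] If $D_\pm^\alpha q=q+\alpha f$, then $y=q-\beta K_\pm f$ satisfies
$\pm\dot y=y+f$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $z=\xi^2$ in (a) and $z=\pm i\xi$ in (b). The integral in \eqref{eq:split}
is then the multiplier $\widehat K$ of $K$, respectively of $K_\pm$, and
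\[
\alpha(z-1)=\big(1+\beta(z-1)\widehat K\big)(z^\alpha-1).
\]
Each factor defines a continuous operator on $\mathcal W$, hence on its dual.
Applying $1+\beta(z-1)\widehat K$ to $(z^\alpha-1)q=\alpha f$ gives $(z-1)y=f$.
\end{proof}

\section{Main Results}

The main results are a Liouville--Arnold theorem near circular extremals
(Theorem~\ref{thm:LA}) and its failure above $\sigma_+$
(Theorem~\ref{thm:fail}). General planar Hamiltonians are treated in
Theorem~\ref{thm:gen}.

Consider the autonomous problem
\[
\int_a^bL(q,u)\,dt\longrightarrow\min,\qquad {}^C_aD_t^\alpha q=\varphi(q,u).
\]
We assume that the stationary condition for $L+p\cdot\varphi$ eliminates the
control and leaves a smooth Hamiltonian $\Ham(q,p)$ on an open set. The
Pontryagin extremals \cite{FT,BB} solve
${}^C_aD_t^\alpha q=\partial_p\Ham$ and ${}_tD_b^\alpha p=\partial_q\Ham$. As in
mechanics, they are not required to be minimizers.

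\begin{definition}[Complete extremal, pointwise conservation law]
A \emph{complete extremal} is a continuous curve $(q,p)$ on $\R$, with values in
a compact subset of the domain of $\Ham$, such that
\[
D_+^\alpha q=\partial_p\Ham(q,p),\qquad D_-^\alpha p=\partial_q\Ham(q,p).
\]
A \emph{pointwise conservation law} on a set $\mathcal N$ is a function $C(q,p)$
on $\mathcal N$ that is constant along every complete extremal contained in
$\mathcal N$. It is \emph{isotropic} if it is invariant under $O(n)$.
\end{definition}

The \emph{central force problem} is given by $L=\frac12|u|^2-V(|q|)$ and
$\varphi=u$, with $q\in\R^n\setminus\{0\}$, $n\ge2$, and $V$ smooth. Here
$\Ham=-\frac12|p|^2-V(|q|)$. Writing $\nabla V(q)=V'(|q|)q/|q|$, we get
\begin{equation}\label{eq:EL}
p=-D_+^\alpha q,\qquad D_-^\alpha D_+^\alpha q=\nabla V(q).
\end{equation}
The next lemma is not used later. It shows that complete extremals describe the
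Caputo problem far from the ends of a long interval.

\begin{lemma}
Let $(q_l,p_l)$ be extremals of the central force problem on intervals
$[a_l,b_l]$, with $a_l\to-\infty$, $b_l\to+\infty$ and $p_l$ integrable. Suppose
that the $q_l$ are continuous, with values in a fixed compact subset of the
domain of $\nabla V$. Then a subsequence of $q_l$ converges locally uniformly to
the state of a complete extremal.
\end{lemma}

\begin{proof}
We drop the index. Extend $p$ by zero, and extend $q$ to $\R$ by
$q(t)=q(a)-\Gamma(\alpha)^{-1}\int_{-\infty}^t(t-s)^{\alpha-1}p(s)\,ds$. By
Fubini's theorem and a beta integral,
\[
q(t)=\frac{\sin\pi\alpha}{\pi}\int_{-\infty}^b
\Big(\frac{t-b}{b-s}\Big)^{\alpha}\frac{q(s)}{t-s}\,ds\qquad(t>b).
\]
This kernel has mass one, so the extensions are uniformly bounded. They satisfy
$D_-^\alpha D_+^\alpha q=\nabla V(q)$ on $(a,b)$ in the sense of distributions.
A bounded function whose fractional Laplacian is bounded on an interval obeys
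interior $C^\gamma$ estimates for every $\gamma<\min\{1,2\alpha\}$
\cite[\S2]{RS}. Take $\gamma>\alpha$. A subsequence converges to a bounded
solution on $\R$ that is uniformly $C^\gamma$. Its derivative $D_+^\alpha q$ is
therefore bounded and continuous.
\end{proof}

Fix $R_0$ with $V'(R_0)>0$. Rescaling $q$ and $t$ does not change $\sigma$, so
we assume $R_0=V'(R_0)=1$. Let $\mathrm{St}$ be the manifold of real-linear
isometries $\iota:\C\to\R^n$. The circular extremals $q=\iota(e^{it})$ fill a
compact set $\mathcal C$ of points $(q,p)$. Put
\[
k=\frac{\sigma-1}2,\qquad d_\pm(\xi)=|1\pm\xi|^{2\alpha}-1,\qquad
G=\frac1{d_+}+\frac1{d_-}.
\]

\begin{definition}[Radial frequency]
A \emph{radial frequency} is a positive root $m$ of $d_+d_-=k(d_++d_-)$. It is
\emph{regular} if $1/m\notin\N$, if none of $2m,3m,\dots$ is a radial frequency,
and if $\Theta:=d_+^2d_-'+d_-^2d_+'$ does not vanish at $m$.
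\end{definition}

\begin{lemma}\label{lem:freq}
(a) If $\sigma_-<\sigma<\sigma_+$, then $kG(0)<1$ and there is exactly one
radial frequency $m$. It is regular unless $\alpha>1/2$ and $\sigma=1+2/G(1/j)$
for some integer $j\ge1$.

(b) If $\sigma>\sigma_+$, there is exactly one radial frequency $m_1$ in $(1,2)$
and exactly one, $m_2$, in $(2,\infty)$. Both are regular unless
$m_2/m_1\in\N$. This happens only on a discrete subset of $(\sigma_+,\infty)$.
\end{lemma}

We call the exceptional values of $\sigma$ in (a) and (b) \emph{resonant}.

\begin{proof}
If $k=0$, the only root is $m=2$, and $\Theta>0$. If $k\ne0$, the equation reads
$G(m)=1/k$, and $\Theta=-d_+^2d_-^2G'$.

For $\xi>1$ we have $d_\pm'>0$. So $G'<0$ on $(1,2)$, where $G$ falls from
$G(1)$ to $-\infty$, and on $(2,\infty)$, where it falls from $+\infty$ to $0$.
On $[0,1)$ we have
$2\alpha G(\xi)=\Phi_{2\alpha}(1+\xi)+\Phi_{2\alpha}(1-\xi)$. By
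Lemma~\ref{lem:St}, $\Phi_{2\alpha}''$ has the sign of $1-2\alpha$. Hence so
does $G'$ on $(0,1)$. Finally,
\[
G(0)=\frac{1-2\alpha}{2\alpha},\qquad G(1)=\frac{2-4^\alpha}{4^\alpha-1}.
\]
Thus $\sigma_-=1+2/G(0)$ for $\alpha>1/2$, and $\sigma_+=1+2/G(1)$ for
$\alpha<1/2$. The assertions on $kG(0)$ and on the number and regularity of the
roots can now be read off the graph of $G$. In (b), the ratio $m_2/m_1$ is
analytic in $\sigma$ and unbounded, so it is an integer only on a discrete set.
\end{proof}

At a radial frequency $d_++d_-\ne0$, because $d_+>0$. We put
$c_\pm=d_\mp/(d_++d_-)$, so that $c_++c_-=1$ and $c_\pm d_\pm=k$.

\begin{lemma}[Rosettes]\label{lem:ros}
Let $m$ be a regular radial frequency. For $(R,A)\in\R\times\C$ near $(1,0)$
there are numbers $\omega,\mu$, smooth in $(R,|A|^2)$, and a function
$U(\theta)=\sum U_je^{ij\theta}$, smooth in $(R,A)$ with values in the periodic
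Sobolev space $H^{1+2\alpha}$, such that
\begin{equation}\label{eq:ros}
q(t)=\iota\big(e^{i\omega t}U(\mu t)\big),\qquad \iota\in\mathrm{St},
\end{equation}
is the state of a complete extremal. Replacing $A$ by $Ae^{i\theta_0}$ replaces
$U$ by $U(\cdot+\theta_0)$. If $A=0$, then $U=R$ and
$\omega^{2\alpha}=V'(R)/R$. At $(1,0)$ we have $\mu=m$ and, to first order,
\begin{equation}\label{eq:first}
U=R+c_+Ae^{i\theta}+c_-\bar Ae^{-i\theta},\qquad \omega=1+\frac k\alpha(R-1).
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi_j=\omega+j\mu$. Since $1/m\notin\N$, there is $c_0>0$ such that, for
$(\omega,\mu)$ near $(1,m)$,
\begin{equation}\label{eq:gap}
|\xi_j|\ge c_0(1+|j|),\qquad j\in\mathbb Z .
\end{equation}
Hence $F=\sum|\xi_j|^{2\alpha}U_je^{ij\theta}-\nabla V(U)$ is a smooth map from
a neighborhood of $(U,\omega,\mu)=(1,1,m)$ in $H^{1+2\alpha}\times\R^2$ into
$H^1$. We must solve $F=0$. At this point the derivative in $U$ acts on the pair
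$(U_j,\overline{U_{-j}})$ by the matrix
\[
\begin{pmatrix}d_+(jm)-k&-k\\-k&d_-(jm)-k\end{pmatrix}.
\]
For $j\ge2$ it is invertible, with inverse $O(j^{-2\alpha})$. Set $U_0=R$,
$U_1=cA$ and $U_{-1}=(1-c)\bar A$, with $c$ real and near $c_+$. By the implicit
function theorem, the equations $F_j=0$, $|j|\ge2$, determine the other
coefficients smoothly in $(R,A,c,\omega,\mu)$. They vanish when $A=0$.

The problem is equivariant under shifts of $\theta$ and under
$U(\theta)\mapsto\overline{U(-\theta)}$. So the remaining coefficients satisfy
$F_j(Ae^{i\theta})=e^{ij\theta}F_j(A)$ and $F_j(\bar A)=\overline{F_j(A)}$. A
smooth even function of $x$ is a smooth function of $x^2$, also with parameters
\cite{Whitney}. Therefore $F_0=f_0$, $F_1=Af_+$ and $F_{-1}=\bar Af_-$, with
real smooth functions $f_0,f_\pm$ of $(R,|A|^2,c,\omega,\mu)$. For $R=1$ and
$A=0$,
\begin{gather*}
f_0=\omega^{2\alpha}-1,\qquad f_+=(|\omega+\mu|^{2\alpha}-1)c-k,\\
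f_-=(|\omega-\mu|^{2\alpha}-1)(1-c)-k .
\end{gather*}
These vanish at $(\omega,c,\mu)=(1,c_+,m)$, with Jacobian
$2\alpha\Theta/(d_++d_-)\ne0$. The implicit function theorem applies again. The
formulas for $\omega$ follow from $F_0=\omega^{2\alpha}R-V'(R)$ at $A=0$.
\end{proof}

We call \eqref{eq:ros} a \emph{rosette}. For small $\delta$, the rosettes are
parametrized by the $2n$-dimensional manifold
$M=\mathrm{St}\times\{|R-1|<\delta,\ |A|<\delta\}$. Time translation acts on it
by
\begin{equation}\label{eq:flow}
(\iota,R,A)\longmapsto\big(\iota(e^{i\omega t}\,\cdot),R,Ae^{i\mu t}\big).
\end{equation}
We decrease $\delta$ whenever necessary.

\begin{lemma}[Initial data]\label{lem:chart}
The map that sends a rosette to $(q(0),p(0))$ is a diffeomorphism from $M$ onto
a neighborhood of $\mathcal C$.
\end{lemma}

\begin{proof}
A pair of independent vectors in $\R^n$ can be written in exactly one way as
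$(\iota(r),\iota(r\zeta))$, with $\iota\in\mathrm{St}$, $r>0$ and $\im\zeta>0$.
For $(q(0),-p(0))$ we have
\[
r=\Big|\sum U_j\Big|,\qquad \zeta=\sum(i\xi_j)^\alpha U_j\Big/\sum U_j .
\]
By equivariance, it suffices to show that $(R,A)\mapsto(r,\zeta)$ is a local
diffeomorphism at $(1,0)$. Replace $\zeta$ by
$w=i^{-\alpha}\zeta-\sqrt{V'(r)/r}$, which vanishes when $A=0$. By
\eqref{eq:first}, to first order,
\begin{equation}\label{eq:rw}
r=R+\re A,\qquad w=\tau_+A+\tau_-\bar A,
\end{equation}
where $\tau_\pm=c_\pm\big(i^{-\alpha}(i(1\pm m))^\alpha-1\big)-k/2$. We claim
that $|\tau_+|<|\tau_-|$, which proves the lemma.

If $k=0$, then $\tau_+=0$ and $\tau_-=e^{-i\pi\alpha}-1$. Let $k\ne0$. Put
$x_\pm=\alpha\log|1\pm m|$, and let $\vartheta=0$ if $m<1$ and
$\vartheta=\pi\alpha$ if $m>1$. From $c_\pm=k/d_\pm$ we get
\begin{equation}\label{eq:tau}
\tau_+=-\frac k2\tanh\frac{x_+}2,\qquad
\tau_-=-\frac k2\,\frac{\cosh x_--e^{-i\vartheta}}{\sinh x_-}.
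\end{equation}
The claim becomes
\begin{equation}\label{eq:ineq}
\frac{\cos\vartheta\cosh x_--1}{\sinh^2x_-}<\frac1{1+\cosh x_+}.
\end{equation}
The left side is at most $\cos\vartheta/(1+\cosh x_-)$. If $m<\sqrt2$, then
$|x_-|>x_+$ and \eqref{eq:ineq} follows. Suppose that $m\ge\sqrt2$ and that the
left side is positive. Then $\alpha<1/2$ and
\[
\cosh x_->1/\cos\pi\alpha\ge e^{\pi^2\alpha^2/2}\ge\cosh\pi\alpha .
\]
This forces $m>1+e^\pi$. The derivative of $\log(1+\cosh x)$ is at most $x/2$
for $x\ge0$, so
\[
\log\frac{1+\cosh x_+}{1+\cosh x_-}\le\frac{x_+^2-x_-^2}4
\le\alpha^2\,\frac{\log(m+1)}{m-1}<\alpha^2<\log\frac1{\cos\pi\alpha}.
\]
Again \eqref{eq:ineq} follows.
\end{proof}

\begin{lemma}[There are no other extremals]\label{lem:cap}
Let $\sigma\in(\sigma_-,\sigma_+)$ be nonresonant. For all sufficiently small
$\varepsilon>0$, every complete extremal with
$\sup_t\big||q(t)|-1\big|\le\varepsilon$ is a rosette, with
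$|R-1|+|A|=O(\varepsilon)$.
\end{lemma}

\begin{proof}
Put $g(q)=(\nabla V(q)-q)/\alpha$. At a unit vector $\ee$,
\begin{equation}\label{eq:Dg}
g(\ee)=0,\qquad Dg(\ee)v=\frac{2k}\alpha(\ee\cdot v)\,\ee .
\end{equation}
To a complete extremal we attach $y=q-\beta Kg(q)$ and $z=(y,\dot y)$. By
Lemma~\ref{lem:split}, $\ddot y+y=-g(q)$.

\emph{Step 1: $z(0)$ is a coordinate on $M$.} On a rosette, the Fourier
coefficients of $g(U)$ are $g_j=(|\xi_j|^{2\alpha}-1)U_j/\alpha$. By
\eqref{eq:split}, the coefficients of $y$ are $h(\xi_j^2)U_j$, where
\[
h(s)=\frac{s^\alpha-1}{\alpha(s-1)},\qquad h(1)=1,\qquad h'(1)=-\frac\beta2 .
\]
Put $y_\pm=c_\pm h((1\pm m)^2)$ and $\chi=y_++y_-$. If $k\neq0$, then
$y_\pm=k/(\alpha(m^2\pm2m))$. If $k=0$, then $y_+=0$ and $y_-=1$. In both cases
\begin{equation}\label{eq:chi}
\chi\ne0,\qquad (m^2-4)\chi=2k/\alpha,\qquad (2+m)y_++(2-m)y_-=0 .
\end{equation}
The last sum is the coefficient of $\re A$ in the expansion of
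$\ell=|y\wedge\dot y|$. Hence, at $t=0$ and to first order,
\begin{equation}\label{eq:y}
\begin{gathered}
|y|=1+\Big(1-\frac{k\beta}\alpha\Big)(R-1)+\chi\re A,\qquad
\frac{d|y|}{dt}=-m\chi\im A,\\
\ell=1+2\big(1-kG(0)\big)(R-1).
\end{gathered}
\end{equation}
Since $kG(0)\ne1$, these three invariants are local coordinates in place of
$(R,A)$. As in Lemma~\ref{lem:chart}, $z(0)$ maps $M$ diffeomorphically onto a
neighborhood of the set of orthonormal pairs.

On this neighborhood, let $Q(z)$ and $\Pi_\lambda(z)$ be the values at $t=0$ of
$q$ and of $P_\lambda g(q)$ for the rosette with $z(0)=z$. Rosettes follow the
vector field $Z(z)=(\dot y,-y-g(Q(z)))$, and
\begin{equation}\label{eq:inv}
Q=y+\beta\int\Pi_\lambda\,d\tilde\nu,\qquad
\Pi_\lambda+\lambda^{-1}D\Pi_\lambda\,Z=g\circ Q .
\end{equation}
Explicitly, $\Pi_\lambda=\iota\big(\sum\lambda g_j/(\lambda+i\xi_j)\big)$. The
sequence $(g_j)$ depends smoothly on $(R,A)$ as a summable sequence. The
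derivatives of $\xi_j$ are $O(1+|j|)$. So \eqref{eq:gap} gives the basic
estimate
\begin{equation}\label{eq:key}
\|\Pi_\lambda\|_{C^2}\le C\min\{1,|\lambda|\}.
\end{equation}

\emph{Step 2: an exact equation for the defect.} Let $q$ be as in the statement.
Then $g(q)=O(\varepsilon)$ and $|y|=1+O(\varepsilon)$. Also
$y(t+s)=y(t)\cos s+\dot y(t)\sin s+O(\varepsilon)$ for $|s|\le\pi$. So $z(t)$ is
within $O(\varepsilon)$ of an orthonormal pair for all $t$, and we may define
\[
v=q-Q(z),\qquad \Delta=g(q)-g(Q(z)).
\]
Then $\dot z=Z(z)-(0,\Delta)$. By \eqref{eq:inv},
\[
\Big(1+\frac1\lambda\frac d{dt}\Big)\big(P_\lambda g(q)-\Pi_\lambda(z)\big)
=S_\lambda(z)\Delta,\qquad
S_\lambda=\mathrm{Id}+\lambda^{-1}\partial_{\dot y}\Pi_\lambda .
\]
By \eqref{eq:key}, the matrices $S_\lambda$ are bounded uniformly in $\lambda$.
We apply $P_\lambda$, integrate in $\lambda$, and obtain
\begin{equation}\label{eq:defect}
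v=\beta\int P_\lambda\big[S_\lambda(z)\Delta\big]\,d\tilde\nu(\lambda).
\end{equation}
If $v\equiv0$, then $\dot z=Z(z)$ and $q=Q(z)$, which is the assertion.

\emph{Step 3: passage to the limit.} Suppose that there are extremals with
$\varepsilon_l\to0$ and $v_l\not\equiv0$. Translate time so that
$|v_l(0)|\ge\frac12\|v_l\|_\infty$. Since $|\Delta_l|\le C|v_l|$, the functions
$v_l/\|v_l\|_\infty$ are equicontinuous by \eqref{eq:P} and \eqref{eq:defect}.
Along a subsequence they converge locally uniformly to a bounded function
$v\not\equiv0$, while $z_l$ converges to $z_0=(\ee,\dot\ee)$ with
$\ee(t)=\iota(e^{it})$. Write
$\mathcal S\Delta=\beta\int P_\lambda[S_\lambda(z_0)\Delta]\,d\tilde\nu$. By
\eqref{eq:Dg} and dominated convergence,
\[
v=\frac{2k}\alpha\,\mathcal S(\rho\ee),\qquad \rho=\ee\cdot v .
\]
In particular $k\ne0$ and $\rho\not\equiv0$. By equivariance,
$\ee(t)\cdot S_\lambda(z_0(s))\ee(s)$ depends only on $\lambda$ and $t-s$, and
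it is bounded. Hence
$\rho\mapsto\frac{2k}\alpha\,\ee\cdot\mathcal S(\rho\ee)$ is the convolution
with a real function $\mathcal K\in L^1(\R)$, and $\rho=\mathcal K*\rho$.

\emph{Step 4: the symbol of $\mathcal K$.} Let $\xi>0$, $\xi\ne2$, and put
\[
f=\ee\cos\xi t,\qquad
\eta=\iota\Big(\frac{e^{i(1+\xi)t}}{2(\xi^2+2\xi)}
+\frac{e^{i(1-\xi)t}}{2(\xi^2-2\xi)}\Big),\qquad \hat z=(\eta,\dot\eta).
\]
Then $\ddot\eta+\eta=-f$. Regard $\hat z$ as a tangent vector at $z_0$. Direct
computation gives $d\ell(\hat z)=0$ and $\ee\cdot\eta=\cos\xi t/(\xi^2-4)$. By
\eqref{eq:y} we have $dR(\hat z)=0$, and then \eqref{eq:rw} gives
$\ee\cdot DQ\,\hat z=\chi^{-1}\ee\cdot\eta$. With \eqref{eq:Dg} and
\eqref{eq:chi} this yields
\[
D(g\circ Q)\hat z=\frac{m^2-4}{\xi^2-4}\,f,\qquad
\hat\Delta:=f-D(g\circ Q)\hat z=\frac{\xi^2-m^2}{\xi^2-4}\,f .
\]
We have $d\hat z/dt=DZ\,\hat z-(0,\hat\Delta)$. Differentiating the second
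identity in \eqref{eq:inv} in the direction $\hat z$ therefore gives
\[
\Big(1+\frac1\lambda\frac d{dt}\Big)(D\Pi_\lambda\,\hat z)
=f-S_\lambda(z_0)\hat\Delta .
\]
Apply $P_\lambda$, integrate, and use the first identity in \eqref{eq:inv}. The
result is
\[
\mathcal S\hat\Delta=\eta+\beta Kf-DQ\,\hat z .
\]
By \eqref{eq:split}, $\ee\cdot(\eta+\beta Kf)=\frac\alpha2G(\xi)\cos\xi t$.
Taking the scalar product with $\frac{2k}\alpha\ee$, we find
\[
\widehat{\mathcal K}(\xi)\,\frac{\xi^2-m^2}{\xi^2-4}=kG(\xi)-\frac{m^2-4}{\xi^2-4}.
\]
For $\xi\neq m$ this is
\begin{equation}\label{eq:symbol}
1-\widehat{\mathcal K}(\xi)=\frac{\xi^2-4}{\xi^2-m^2}\,\big(1-kG(\xi)\big).
\end{equation}
By continuity and symmetry, \eqref{eq:symbol} extends to all real $\xi$. By
Lemma~\ref{lem:freq}, the only real zeros of $1-kG$ are the simple zeros
$\pm m$. Its poles at $\pm2$ are simple. So $1-\widehat{\mathcal K}$ has no real
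zero. Wiener's lemma \cite{PW} states that the identity minus convolution with
$\mathcal K$ then has an inverse of the same form, with kernel in $L^1$. Hence
$\rho\equiv0$, a contradiction.
\end{proof}

Let $\langle\cdot\rangle$ denote the time average. For a rosette we define the
\emph{energy}, the \emph{angular momentum} and the \emph{radial action} by
\begin{equation}\label{eq:EJ}
\begin{gathered}
E=\Big\langle\Big(\alpha-\frac12\Big)|p|^2+V(|q|)\Big\rangle,\\
J=\alpha\sum_j\frac{|\xi_j|^{2\alpha}}{\xi_j}|U_j|^2,\qquad
I=\alpha\sum_j j\,\frac{|\xi_j|^{2\alpha}}{\xi_j}|U_j|^2 .
\end{gathered}
\end{equation}
Note that $-E$ is the time average of the expression \eqref{eq:FT}.

\begin{theorem}[Liouville--Arnold theorem near circular extremals]\label{thm:LA}
Consider the central force problem with $0<\alpha<1$, $n\ge2$ and $V'(R_0)>0$.
Let $\sigma\in(\sigma_-,\sigma_+)$ be nonresonant. Then there are an
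$O(n)$-invariant open neighborhood $\mathcal N$ of $\mathcal C$, a smooth
complete vector field $X$ on $\mathcal N$, and $\varepsilon>0$ such that:
\begin{itemize}
\item[(i)] The complete extremals contained in $\mathcal N$ are exactly the
solutions of $(\dot q,\dot p)=X(q,p)$. Every complete extremal with
$\sup_t\big||q(t)|-R_0\big|\le\varepsilon$ is one of them.
\item[(ii)] Each of them is a planar rosette \eqref{eq:ros}.
\item[(iii)] $E$ and $J$ are smooth isotropic pointwise conservation laws on
$\mathcal N$. Two complete extremals in $\mathcal N$ have the same $E$ and $J$
if and only if they differ by a time translation and an orthogonal map.
\item[(iv)] $E$ is a smooth function of $(J,I)$, and the frequencies are
$\omega=\partial E/\partial J$ and $\mu=\partial E/\partial I$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\alpha=1$ the formulas give $m^2=\sigma+3$ and $\sigma_-=-3$, the classical
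stability condition for a circular orbit. The quantities $E$ and $J$ become the
usual energy and angular momentum.
\end{remark}

\begin{proof}
Transport the flow \eqref{eq:flow} by the diffeomorphism of
Lemma~\ref{lem:chart}; this defines $X$. Let $\mathcal N$ be the image of
$\{|R-1|<\delta',\ |A|<\delta'\}$, with $\delta'$ so small that
Lemma~\ref{lem:cap} applies to every complete extremal contained in
$\mathcal N$. That lemma gives (i) and (ii).

The quantities \eqref{eq:EJ} are smooth in $(R,A)$ and do not depend on
$\arg A$. So they are smooth functions of $(R,|A|^2)$, and also smooth functions
of $(q,p)$ that are constant along $X$. As in Whitham's averaging method
\cite{Whitham}, put
\[
\mathcal L(U,\omega,\mu)=\frac12\sum|\xi_j|^{2\alpha}|U_j|^2
-\frac1{2\pi}\int_0^{2\pi}V(|U|)\,d\theta .
\]
On a rosette $\partial_U\mathcal L=0$, $\partial_\omega\mathcal L=J$,
$\partial_\mu\mathcal L=I$ and $E=\omega J+\mu I-\mathcal L$. Therefore
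$dE=\omega\,dJ+\mu\,dI$. At $(R,A)=(1,0)$, formula \eqref{eq:first} gives
\[
\frac{\partial J}{\partial R}=2\alpha\big(1-kG(0)\big)\ne0,\qquad
\frac{\partial I}{\partial R}=0,\qquad
\frac{\partial I}{\partial|A|^2}=\frac{\Theta}{2(d_++d_-)^2}\ne0 .
\]
So $(J,I)$ are local coordinates in place of $(R,|A|^2)$, which proves (iv).
Since $\mu\ne0$, so are $(E,J)$. Finally, two rosettes with the same $R$ and
$|A|$ differ by a time translation, which adjusts $\arg A$, and an orthogonal
map, which adjusts $\iota$.
\end{proof}

\begin{theorem}[Loss of the conservation laws above the threshold]\label{thm:fail}
Consider the central force problem with $0<\alpha<1/2$, $n\ge2$ and $V'(R_0)>0$.
Let $\sigma>\sigma_+$ be nonresonant, and let $\mathcal N$ be any
$O(n)$-invariant neighborhood of $\mathcal C$. Then:
\begin{itemize}
\item[(i)] Through every point near $\mathcal C$ that does not lie on a circular
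extremal there pass two distinct complete extremals contained in $\mathcal N$.
\item[(ii)] Every continuous isotropic pointwise conservation law on
$\mathcal N$ is constant near $\mathcal C$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:ros} and \ref{lem:chart} apply to both $m_1$ and $m_2$. So a
rosette of each family passes through every point near $\mathcal C$, and it is
contained in $\mathcal N$. If $A\ne0$, the least period of $|q|$ is $2\pi/\mu$,
which is different for the two families. This proves (i).

For (ii), pass to the quotient by $O(n)$, with the coordinates
$(r,w)\in\R\times\C$ of Lemma~\ref{lem:chart}. The two flows define smooth
vector fields $X_1,X_2$ that vanish on the axis $w=0$. For
$B\in\mathfrak{sl}_2(\R)$ and a real linear form $\psi$ on $\C$, denote by
$(B,\psi)$ the linear field $\dot w=Bw$, $\dot r=\psi(w)$. These fields form a
Lie algebra $\mathfrak g$ of dimension five, and they span $\R^3$ at each point
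with $w\ne0$. By \eqref{eq:rw}, the linear part of $X_l$ at $(1,0)$ is
$L_l=(B_l,\psi_lB_l)$. Here $B_l$ represents $\dot A=im_lA$, the form $\psi_l$
is $\re A$, and
\[
(|\tau_-|^2-\tau_+^2)\,A=\tau_-\bar w-\tau_+w .
\]

Since $k>0$, formula \eqref{eq:tau} gives $\tau_+<0$ for both families, while
$\im\tau_-$ is positive for $m_1$ and negative for $m_2$. Write $w=w_1+iw_2$.
The coefficient of $w_2$ in $\re A$ has the sign of $\im\tau_-$. So does the
coefficient of $w_1w_2$ in $|A|^2$. Hence $\psi_1\ne\psi_2$. Moreover $B_1$ and
$B_2$ preserve different families of ellipses, so they are not proportional.

We claim that $L_1$ and $L_2$ generate $\mathfrak g$. After replacing $r$ by
$r-\psi_1(w)$, we have $L_1=(B_1,0)$ and $L_2=(B_2,\psi)$ with $\psi\ne0$. The
eigenvalues of $\operatorname{ad}L_1$ are $0,\pm2im_1$ on the fields $(B,0)$ and
$\pm im_1$ on the fields $(0,\psi)$. Thus $\mathfrak g$ is the sum of the line
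$\R L_1$ and two invariant planes with distinct nonreal eigenvalues. The field
$L_2$ has a nonzero component in each plane. Applying polynomials in
$\operatorname{ad}L_1$ to $L_2$, we obtain both planes. This proves the claim.

Choose five iterated brackets of $X_1,X_2$ whose linear parts form a basis of
$\mathfrak g$. They vanish on the axis, so they differ from their linear parts
by $o(|w|)$ as $(r,w)\to(1,0)$. For small $\delta$ they therefore span $\R^3$ at
each point of the connected set $\{|r-1|<\delta,\ 0<|w|<\delta\}$. By the
Chow--Rashevskii theorem \cite{AS}, any two points of this set are joined by
finitely many arcs of trajectories of $\pm X_1$ and $\pm X_2$. A conservation
law is constant on each arc, hence on the whole set. By continuity it takes the
same value on the axis.
\end{proof}

We turn to general optimal control problems in the plane. Let
$x=(q,p)\in\C^2$, and suppose that $\Ham(e^{i\phi}x)=\Ham(x)$. Let $\mathcal T$
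be a compact component of a level set of $(\Ham,q\wedge p)$ on which the
differentials of these two functions are independent. By the classical
Liouville--Arnold theorem, a neighborhood of $\mathcal T$ has a parametrization
\[
x_1(s,\phi,\theta)=e^{i\phi}U^1(\theta;s),\qquad
(s,\phi,\theta)\in\Sigma\times\mathbb T^2 .
\]
Here $s$ is the value of $(\Ham,q\wedge p)$, and $\Sigma$ is a disc whose center
$s_0$ corresponds to $\mathcal T$. The classical motion is $\dot s=0$,
$\dot\phi=\omega(s)$, $\dot\theta=\mu(s)\ne0$. We call $\omega(s_0)/\mu(s_0)$
the \emph{rotation number} of $\mathcal T$.

\begin{theorem}[General planar Hamiltonians]\label{thm:gen}
Suppose that the rotation number of $\mathcal T$ is not an integer. After
shrinking $\Sigma$, there are a neighborhood $\mathcal N$ of $\mathcal T$ and
$\alpha_0<1$ with the following property. For $\alpha_0<\alpha<1$ there are a
$C^1$ embedding $x_\alpha:\Sigma\times\mathbb T^2\to\C^2$, whose image contains
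$\mathcal N$, and $C^1$ functions $\omega_\alpha,\mu_\alpha$ such that all the
curves
\[
t\longmapsto x_\alpha\big(s,\phi+\omega_\alpha(s)t,\theta+\mu_\alpha(s)t\big)
\]
are complete extremals. Every complete extremal contained in $\mathcal N$ is one
of these curves. The averages of \eqref{eq:FT} and of $q\wedge p$ over the tori
are $C^1$ pointwise conservation laws on $\mathcal N$. They separate the tori,
and they converge in $C^1$ to $\Ham$ and $q\wedge p$ as $\alpha\to1$.
\end{theorem}

\begin{proof}
\emph{Existence.} The assumption gives \eqref{eq:gap} for $(\omega,\mu)$ near
the frequencies of $\mathcal T$. The curve $e^{i\omega t}U(\mu t)$ is an
extremal when $F:=\nabla\Ham(U)-\Lambda U=0$, where $\Lambda$ acts on the $j$th
Fourier coefficient by the Hermitian matrix
\[
\begin{pmatrix}0&(-i\xi_j)^\alpha\\(i\xi_j)^\alpha&0\end{pmatrix}.
\]
For every $U\in H^2$, the two symmetries give the Noether identities
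\begin{equation}\label{eq:noether}
(F,U')=(F,iU)=0
\end{equation}
in the real scalar product of $L^2$. Put $U_*=U^1(\cdot;s_0)$. We solve
\[
U=\Lambda^{-1}\big(\nabla\Ham(U)+c_1U_*'+c_2\,iU_*\big),\qquad U(0)=U^1(0;s)
\]
for $(U,\omega,\mu,c_1,c_2)\in H^2\times\R^4$. By \eqref{eq:gap}, $\Lambda^{-1}$
is compact on $H^2$. This operator and its derivatives in $(\omega,\mu)$ are
norm continuous in $(\omega,\mu,\alpha)$ up to $\alpha=1$. The linearization at
$\alpha=1$, $s=s_0$ is thus a Fredholm operator of index zero.

Consider an element of its kernel. The vectors $U_*'$ and $iU_*$ are
independent, so differentiating \eqref{eq:noether} gives
$\delta c_1=\delta c_2=0$. Then
\[
e^{i\omega t}\big(\delta U(\mu t)+t\,\delta\omega\,iU_*(\mu t)
+t\,\delta\mu\,U_*'(\mu t)\big)
\]
solves the classical variational equation and vanishes at $t=0$. So it vanishes
identically. Since $\delta U$ is bounded, $\delta\omega=\delta\mu=0$, and then
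$\delta U=0$.

The implicit function theorem now gives solutions $U^\alpha$, $\omega_\alpha$,
$\mu_\alpha$ that converge to the classical ones in $C^1$ with respect to $s$.
Near $U_*$, the identities \eqref{eq:noether} force $c_1=c_2=0$. The maps
$x_\alpha=e^{i\phi}U^\alpha(\theta;s)$ converge to $x_1$ in $C^1$. So they are
embeddings whose images contain a fixed neighborhood of $\mathcal T$. The two
averages converge in $C^1$ to the components of $s$, and hence separate the
tori.

\emph{Uniqueness.} Put
$g=(g_1,g_2)=(\partial_p\Ham-q,\partial_q\Ham-p)/\alpha$. To a complete extremal
$x$ attach
\[
z=(z_1,z_2)=x-\beta\big(K_+g_1(x),K_-g_2(x)\big).
\]
By Lemma~\ref{lem:split}, $\dot z=(z_1+g_1(x),-z_2-g_2(x))$. On the family just
constructed, $P_\lambda g(x)$ is a function $\Pi_\lambda$ on
$\Sigma\times\mathbb T^2$. Its Fourier series and \eqref{eq:gap} give
$\|\Pi_\lambda\|_{C^1}\le C\min\{1,|\lambda|\}$, with $C$ independent of
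$\alpha$. In particular $z=x_\alpha+O(\beta)$ in $C^1$ on the family. So $z$ is
a coordinate there, its inverse has a uniformly bounded derivative, and its
range contains a fixed neighborhood of $\mathcal T$. Write $x=Q(z)$ and
$\dot z=Z(z)$ on the family.

Let $\mathcal N$ be a relatively compact neighborhood of $\mathcal T$ inside
these fixed neighborhoods, and let $x$ be a complete extremal in $\mathcal N$.
For small $\beta$ the functions $v=x-Q(z)$ and $\Delta=g(x)-g(Q(z))$ are defined
for all $t$, and $\dot z-Z(z)=(\Delta_1,-\Delta_2)$. As in Step~2 of
Lemma~\ref{lem:cap},
\[
P_\lambda g(x)-\Pi_\lambda(z)
=P_\lambda\big[\Delta-\lambda^{-1}D\Pi_\lambda(z)(\Delta_1,-\Delta_2)\big].
\]
Integrating in $\lambda$ gives
$\|v\|_\infty\le C\beta\|\Delta\|_\infty\le C'\beta\|v\|_\infty$. If
$C'\beta<1$, then $v\equiv0$, and $x$ belongs to the family.
\end{proof}

\section{Illustrative Examples}

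In classical mechanics every central force problem is integrable, and the
potentials of Hooke and Kepler have closed orbits. In the fractional case the
orbits of Hooke stay closed, nearly circular Kepler orbits precess, and a stiff
oscillator loses its pointwise conservation laws when the order is small.

\begin{example}[Hooke]
Let $V=r^2/2$, so that $\sigma=1$ and $m=2$. By Lemma~\ref{lem:split}, the
complete extremals solve $\ddot q+q=0$, and
$-p=q\cos\frac{\pi\alpha}2+\dot q\sin\frac{\pi\alpha}2$. The conservation laws
of Theorem~\ref{thm:LA} are
\[
E=\frac{\alpha\big(|q|^2+2\cos\frac{\pi\alpha}2\;q\cdot p+|p|^2\big)}
{2\sin^2\frac{\pi\alpha}2},\qquad
J=\frac{\alpha\,|q\wedge p|}{\sin\frac{\pi\alpha}2}.
\]
The expression \eqref{eq:FT} has average $-E$. It is not constant on a
noncircular ellipse, because its oscillating part is proportional to
$1+(2\alpha-1)e^{i\pi\alpha}\ne0$.
\end{example}

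\begin{example}[Kepler]
Let $V=-1/r$. Then $\sigma=-2$ lies in $(\sigma_-,\sigma_+)$, and $G(m)=-2/3$.
Since $G(1)>-2/3$ for all $\alpha<1$, we have $1<m<2$, so $\sigma$ is never
resonant. Theorem~\ref{thm:LA} thus applies for every order $0<\alpha<1$, every
radius and every $n\ge2$. As the rosette tends to a circle, the angle swept in
one radial period tends to $2\pi/m\in(\pi,2\pi)$. So the perihelion moves
backwards. For $\alpha=1/2$ the equation is $1/m+1/(m-2)=-2/3$, and
$m=(\sqrt{13}-1)/2$.
\end{example}

\begin{example}[Quartic oscillator]
Let $V=r^4/4$, so that $\sigma=3$ and $k=1$. We have $\sigma<\sigma_+$ exactly
when
\[
\alpha>\log_4(3/2)=0.292\ldots
\]
For these orders $m>2$, and Theorem~\ref{thm:LA} applies. For smaller orders
Theorem~\ref{thm:fail} applies unless $m_2/m_1$ is an integer. For instance, if
$\alpha=1/4$, the radial frequencies greater than $1$ solve
\[
\frac1{\sqrt{m+1}-1}+\frac1{\sqrt{m-1}-1}=1 .
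\]
Checking signs gives $1.05<m_1<1.06$ and $9<m_2<9.2$, so $8<m_2/m_1<9$. This
problem is invariant under time translations and rotations, and yet all its
continuous isotropic pointwise conservation laws are constant near the circular
extremals.
\end{example}

\end{document}
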